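\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathcal R}
\newcommand{\Ev}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\title{\Large\bf Deterministic Temperatures in Exponential Selection:\\
Optimal Smoothness and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
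Private selection asks for a candidate of nearly maximal score among $m$ public candidates.
The exponential mechanism samples one from a Gibbs law, and we would like its temperature to follow a $\beta$-smooth upper bound $S(x)$ on local sensitivity.
Nguyen and Vullikanti showed that a temperature proportional to smooth sensitivity needs $\beta=O(1/\log m)$ for $(\eps,\delta)$-differential privacy (DP), at fixed $\eps$ and $\delta\le1/4$.
We study how far this can be improved when the scores are left unchanged and the temperature is an \emph{arbitrary deterministic function} of the dataset.
Our measure is the overhead $K$, the best worst-case ratio of the regret at failure probability $\rho$ to $S(x)\log(m/\rho)/\eps$.

We prove three results for $\eps\le1$ and sufficiently large $\ell=\log(\eps/\delta)$.
First, a temperature computed from the partition function gives $K\le8\e$ whenever $\beta\le\eps/(2\sqrt{\ell(\ell+\log m)})$.
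At fixed privacy parameters, $K$ stays bounded as $m\to\infty$ if and only if $\beta=O(1/\sqrt{\log m})$.
Second, $\beta=\eps/\ell$ is a sharp threshold.
If $\beta=\theta\eps/\ell$ and $m$ is a fixed positive power of $\eps/\delta$, then $K=O(1)$ for each fixed $\theta<1$, while $K\ge\exp(m^{\Omega(1)})$ for each fixed $\theta>1$.
Third, if $\theta>1$ is fixed, $m\to\infty$ and $\log m=o(\ell)$, then $\log K=(\theta-1-\log\theta+o(1))\,m$.
Under pure DP, $K$ is infinite for every $\beta>0$ and $m\ge3$.
The lower bounds concern deterministic temperatures only, and they separate them exponentially from randomized ones.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
\label{sec:intro}

A selection query gives each of $m$ public candidates a score $q(x,r)$ that depends on a private dataset $x$, and asks for a candidate of high score.
The \emph{regret} of an answer is the amount by which its score falls below the best one.
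Under differential privacy (DP)~\cite{DR14}, the usual tool is the exponential mechanism (EM)~\cite{MT07}, which returns $r$ with probability proportional to $\exp(q(x,r)/T)$.
Its regret is at most $T\log(m/\rho)$ with probability $1-\rho$, so we want the temperature $T$ to be as low as privacy permits.

The standard temperature is proportional to the global sensitivity of $q$.
Near the actual dataset the scores may be far more stable than that.
Smooth sensitivity~\cite{NRS07} records this stability by an upper bound $S(x)$ on local sensitivity that changes by a factor of at most $\e^\beta$ between neighboring datasets.
A larger $\beta$ allows a smaller $S(x)$.

Nguyen and Vullikanti~\cite{NV26} analyzed the \emph{direct rule}, in which the temperature is a fixed multiple of smooth sensitivity.
They proved that it is $(\eps,\delta)$-DP when $\beta$ is a small multiple of $\eps/\log(m/\delta)$, and that this dependence on $m$ and $\delta$ is necessary for that rule.
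Their lower bound leaves room for a temperature that also looks at the scores.
This leads to the question of this paper:
\emph{If the temperature of EM may be any deterministic function of the dataset, how closely can the regret follow smooth sensitivity?}
We divide it into three parts.

\begin{enumerate}
\item Can a better temperature keep the regret of the direct rule at a larger $\beta$?
\item At what smoothness do all deterministic temperatures fail?
\item How large is the regret beyond that point?
\end{enumerate}

\subsection{Contributions}

Let $K$ be the least factor such that every instance has a private deterministic temperature with regret at most $K\,S(x)\log(m/\rho)/\eps$ (Definition~\ref{def:overhead}).
We assume $\eps\le1$ and write
\begin{equation}\label{eq:parameters}
\ell=\log\frac\eps\delta,\qquad
\theta=\frac{\beta\ell}{\eps},\qquad
\mu=\frac{\log m}{\ell},\qquad
\psi(z)=z-1-\log z .
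\end{equation}
Our results are the following. All except the last assume that $\ell$ is large enough.

\begin{itemize}
\item We construct a temperature with $K\le8\e$ for $\beta\le\eps/(2\sqrt{\ell(\ell+\log m)})$.
At fixed $\eps$ and $\delta$, it raises the usable smoothness from order $1/\log m$ to order $1/\sqrt{\log m}$.
We prove that no deterministic temperature keeps $K$ bounded beyond this order.

\item For $\theta$ bounded below $1$ and large $\theta^2\mu$, we determine $\log K$ up to a factor that is asymptotically at most two.
In particular, $\log K=\Theta(\beta^2\ell\log m/\eps^2)$ in this range.

\item We show that $\theta=1$ is a sharp threshold.
At fixed $\mu>0$, the overhead is bounded for each fixed $\theta<1$ and is at least $\exp(m^{\Omega(1)})$ for each fixed $\theta>1$.
For fixed $\theta>1$, $m\to\infty$ and $\mu\to0$, we obtain the exact rate $K=(\e^{\theta-1}/\theta)^{(1+o(1))m}$.

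\item Under pure DP, three candidates already force $K=\infty$ for every $\beta>0$.
\end{itemize}

Our rules use only the score vector $q(x,\cdot)$ and the number $S(x)$.
Our lower bounds hold even for rules designed with full knowledge of the instance.
They do not apply to mechanisms that randomize the temperature or transform the scores, as several mechanisms of~\cite{NV26} do.
They show that above the threshold EM needs some modification of this kind.
Table~\ref{tab:map} gives the conditions of each result.

\begin{table}[ht]
\centering\small
\caption{Overhead of deterministic temperatures for $0<\eps\le1$. New results are in bold.
Here $m_*=(\eps/\delta)^{1-1/\theta}$, and $\xi\in(0,1)$ is arbitrary.
The constant $C$ depends on $(\theta_1,\xi)$ below the threshold and on $(\theta,\xi)$ above it.}
\label{tab:map}
\medskip
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}p{0.33\linewidth}>{\raggedright\arraybackslash}X@{}}
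\toprule
Result & Assumptions & Bound\\
\midrule
Direct rule~\cite{NV26} & $\beta\le c\eps/\log(m/\delta)$, $c$ a small constant & $K\le8\e^\beta$\\[2pt]
\textbf{Corollary~\ref{cor:upper}(a)} & $\ell\ge2$, $\theta\le1/(2\sqrt{1+\mu})$ & $K\le8\e$\\[2pt]
\textbf{Corollary~\ref{cor:upper}(b)} & $\ell\ge2$, $\theta<1$ & $K\le\frac{4\e(2+\mu)}{1-\theta}(1-\theta^2)^{-\mu}$\\[2pt]
\textbf{Theorem~\ref{thm:below}} & $\theta\le\theta_1<1$, $\ell\ge C$, $\theta^2\mu\ge C$ & $\log K\ge(1-\xi)\,\mu\,\psi(1-\theta)$\\[2pt]
\textbf{Theorem~\ref{thm:above}(a)} & $\theta>1$ fixed, $m\ge C$, $\ell\ge C$ & $\log K\ge C^{-1}\min\{m,m_*^{1-\xi}\log m\}$,\newline $\log K\le C\min\{m,m_*\log m\}$\\[2pt]
\textbf{Theorem~\ref{thm:above}(b)} & $\theta>1$ fixed, $m\to\infty$, $\mu\to0$ & $\log K=(\psi(\theta)+o(1))\,m$\\[2pt]
\textbf{Proposition~\ref{prop:pure}} & $\delta=0$, $\beta>0$, $m\ge3$ & $K=\infty$\\
\bottomrule
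\end{tabularx}
\end{table}

\subsection{Structure of the paper}

Section~\ref{sec:prelims} defines temperature rules and their overhead, and Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:slow} bounds how fast a private temperature can fall from one dataset to the next.
Section~\ref{sec:upper} constructs temperatures that fall slowly where the scores require it and follow $S$ elsewhere.
Section~\ref{sec:lower} proves the lower bounds on both sides of the threshold.
Section~\ref{sec:apps} applies the construction to subgraph selection.

\section{Preliminaries}
\label{sec:prelims}

We use the dataset-graph model of~\cite{NV26}. Logarithms are natural.
Throughout, $m\ge2$, $\beta>0$ and $0<\eps\le1$.
Except in Proposition~\ref{prop:pure}, we also assume $\delta>0$ and $\ell\ge2$.

\begin{definition}[Dataset graph and DP]
The datasets are the vertices of an undirected graph $(\X,\sim)$.
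A mechanism $M$ is $(\eps,\delta)$-DP if
$\Pr[M(x)\in\Ev]\le\e^\eps\Pr[M(x')\in\Ev]+\delta$
for all $x\sim x'$ and all events $\Ev$.
Pure DP is the case $\delta=0$.
\end{definition}

\begin{definition}[Instance]
An instance consists of a dataset graph, a nonempty set $\R$ of at most $m$ candidates, a score $q:\X\times\R\to\mathbb R$, and a function $S:\X\to(0,\infty)$ such that
\begin{equation}\label{eq:smooth}
\|q(x,\cdot)-q(x',\cdot)\|_\infty\le S(x)\le\e^\beta S(x')
\qquad\text{for every ordered edge }x\sim x'.
\end{equation}
\end{definition}

Condition~\eqref{eq:smooth} says that $S$ is a $\beta$-smooth upper bound on the local sensitivity of $q$~\cite{NRS07}.

\medskip
\textbf{Gibbs laws and regret.}
For a score vector $v\in\mathbb R^\R$, the \emph{gap} of candidate $r$ is $g_r=\max_{r'}v_{r'}-v_r$.
We write $g(x,r)$ when $v=q(x,\cdot)$, so that the regret of an output $R$ is $g(x,R)$.
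The Gibbs law at temperature $T\in(0,\infty]$ is
\[
P^v_T(r)=\frac{\e^{-g_r/T}}{Z},\qquad Z=\sum_{r\in\R}\e^{-g_r/T}\ge1 .
\]
When $v$ and $T$ are clear, we put $u_r=g_r/T$, let $u=u_R$ for $R\sim P_T^v$, and let $\bar u=\E u$.
The following standard facts are proved in Appendix~\ref{app:standard}.

\begin{lemma}[Standard Gibbs bounds]\label{lem:standard}
For all score vectors $v,v'\in\mathbb R^\R$:
\begin{enumerate}
\item[(a)] $P_T^v(r)\le\exp(2\|v-v'\|_\infty/T)\,P_T^{v'}(r)$;
\item[(b)] $P_T^v[g_R>T\log(m/\rho)]\le\rho$ for $0<\rho<1$;
\item[(c)] for each $z$, the probability $P_T^v[g_R\ge z]$ is nondecreasing in $T\in(0,\infty]$.
\end{enumerate}
\end{lemma}

\begin{definition}[Temperature rule and overhead]\label{def:overhead}
A \emph{temperature rule} for an instance is any function $T:\X\to(0,\infty]$.
It is \emph{private} if releasing one sample $R\sim P^{q(x,\cdot)}_{T(x)}$ is $(\eps,\delta)$-DP.
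The temperature itself is not released.
The \emph{overhead} $K=K(m,\beta,\eps,\delta)\in[0,\infty]$ is the infimum of all $K'$ such that every instance has a private rule with
\[
\Pr\left[g(x,R)>K'\,\frac{S(x)}{\eps}\log\frac m\rho\right]\le\rho
\qquad\text{for all }x\in\X\text{ and }0<\rho<1 .
\]
\end{definition}

The next observation is immediate from the definitions and Lemma~\ref{lem:standard}(b).

\begin{observation}\label{obs:K}
The overhead is nondecreasing in $\beta$.
If every instance has a private rule with $T\le K'S/\eps$, then $K\le K'$.
If some instance has a dataset $x$ at which every private rule satisfies $\Pr[g(x,R)\ge z]>\rho$, then
\begin{equation}\label{eq:lower-template}
K\ge\frac{\eps z}{S(x)\log(m/\rho)} .
\end{equation}
\end{observation}

For $\delta>0$ we use~\eqref{eq:lower-template} only with $\rho=1/2$.
Those lower bounds therefore hold for the median regret.

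\section{Related work}
\label{sec:related}

EM is due to McSherry and Talwar~\cite{MT07}, and smooth sensitivity to Nissim, Raskhodnikova and Smith~\cite{NRS07}.
Fletcher and Islam~\cite{FI17} used smooth sensitivity as the scale of EM, and Chaves et al.~\cite{Chaves25} showed that this substitution can violate pure DP.

The closest work is~\cite{NV26}.
Its Theorem~4.3 rules out range-independent privacy for the direct rule.
Its Theorems~7.5 and~8.2 show that, at fixed $\eps$ and for $\delta\le1/4$, the right smoothness for that rule has order $1/\log(m/\delta)$.
Its Theorem~8.1 covers arbitrary deterministic scales, but only under pure DP and on one edge where two candidates change order.
We borrow from~\cite{NV26} the use of a path on which neighbors have identical scores and different smooth sensitivities, and the log-odds argument of its Theorem~8.1.
To handle all rules, we need long paths and gaps that obstruct cooling over a whole interval of temperatures.
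We know of no earlier bounds on the optimal regret of this class of rules beyond those for the direct rule.

\textbf{Other uses of smooth sensitivity in selection} leave the class studied here.
They transform the scores~\cite{Farias23,NV26}, perturb each score~\cite{YS24,Chaves25}, or randomize the temperature~\cite[Theorem~7.7]{NV26}.
We do not claim better regret than these mechanisms.
Lower bounds for general selection mechanisms and soft-max functions, such as~\cite{SU17,EMMZ20}, are stated for a global sensitivity or Lipschitz constant.

\textbf{Cooling schedules.}
The passage from $\log m$ to $\sqrt{\log m}$ has a precedent in approximate counting.
Bez\'akov\'a et al.~\cite{BSVV08} use a fixed schedule that changes the temperature by factors $1+1/\log m$.
\v Stefankovi\v c, Vempala and Vigoda~\cite{SVV09} show that a schedule adapted to the partition function needs only about $\sqrt{\log m}$ steps, up to other logarithmic factors.
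Their proof charges short steps to the convexity of $\log Z$, and Section~\ref{sec:curvature} uses the same idea.
Our quantity $\e^{\Lambda}-1$ is the relative variance in Huber's paired product estimator~\cite{Huber15}, and our clocks are analogues of thermodynamic length~\cite{Crooks07}.
The gaps in Section~\ref{sec:below} discretize a linear objective on a cone, the hard case for annealing in Kalai and Vempala~\cite{KV06}.
These works concern one fixed energy function.
Privacy also requires control of events of probability near $\delta$, and a temperature that is stable when the energy function changes.

\section{Why deterministic temperatures cool slowly}
\label{sec:slow}

Along a path of datasets, $S$ can shrink by a factor $\e^{-\beta}$ at each step.
A good temperature should shrink equally fast.
However, cooling reduces the probability of a poor candidate at a rate that grows with its gap, and privacy limits this rate.

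\subsection{Pure DP}

\begin{proposition}[Unbounded overhead under pure DP]\label{prop:pure}
If $\delta=0$, $\beta>0$ and $m\ge3$, then $K=\infty$.
\end{proposition}

\begin{proof}
For $n\ge1$, take the path $x_{-1}\sim x_0\sim\dots\sim x_n$ with
\[
q(x_{-1},\cdot)=(0,0,-n),\qquad q(x_i,\cdot)=(0,-1,-n)\quad(i\ge0).
\]
Put $S(x_{-1})=1$ and $S(x_i)=\e^{-\beta i}$ for $i\ge0$.
Under pure DP, the log-odds of two candidates change by at most $2\eps$ across an edge.
On the first edge, candidates $1$ and $2$ give $1/T(x_0)\le2\eps$.
On each later edge, candidates $1$ and $3$ give $n\,|1/T(x_{i+1})-1/T(x_i)|\le2\eps$.
Hence $1/T(x_n)\le4\eps\le4$, and the regret at $x_n$ is at least $1$ with probability at least $1/(1+\e^4)>1/60$.
By~\eqref{eq:lower-template}, $K\ge\eps\e^{\beta n}/\log(60m)$ for every $n$.
\end{proof}

\subsection{Approximate DP}

When $\delta>0$, a set of poor candidates obstructs cooling only while its probability is large compared with $\delta/\eps=\e^{-\ell}$.
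Fix a score vector and omit it from the notation.
We say that it has \emph{reach} $z>0$ at a finite temperature $\tau$ if
\[
P_\tau[u\ge\bar u+z]\ge2\ell\e^{-\ell}.
\]
Write $T\rightsquigarrow T'$ if $P_T(\Ev)\le\e^\eps P_{T'}(\Ev)+\delta$ for all $\Ev$, and put $\eps'=\eps(1+1/\ell)$.

\begin{lemma}[Cooling limit]\label{lem:cooling}
Suppose the score vector has reach $z$ at $\tau$.
If $T\ge\tau$ and $T\rightsquigarrow T'$, then $T'\ge\tau/(1+\eps'/z)$.
\end{lemma}

\begin{proof}
We may assume $h=\tau/T'-1>0$.
Define $u$, $\bar u$ and expectations at temperature $\tau$.
Let $\Ev=\{r:u_r\ge\bar u+z\}$ and $p=P_\tau(\Ev)$.
Jensen's inequality gives $\E\e^{-hu}\ge\e^{-h\bar u}$, so
\[
P_{T'}(\Ev)=\frac{\E[\e^{-hu}\ind_\Ev]}{\E\e^{-hu}}\le\e^{-hz}p .
\]
By Lemma~\ref{lem:standard}(c), $p\le P_T(\Ev)\le\e^{\eps-hz}p+\delta$.
Since $\delta/p\le\eps/(2\ell)\le1/2$, we get $hz\le\eps-\log(1-\eps/(2\ell))\le\eps'$.
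\end{proof}

Thus $T$ falls more slowly than $S$ whenever the reach exceeds $\eps'/\beta\approx\ell/\theta$.
One poor candidate can create a reach close to $\ell$, whereas a reach well above $\ell$ takes many candidates.
This is the source of the threshold at $\theta=1$.

\section{Score-adaptive temperatures}
\label{sec:upper}

The direct rule must be safe at the worst temperature of the worst score vector.
A given score vector, however, is hard to cool only on a limited range of temperatures.
We let $T$ lag behind $S$ on that range and bound the total lag.

\subsection{Privacy clocks}

A clock measures the privacy loss that accumulates as $s=\log T$ varies.
Put $\eta=\e^{-\ell}/2$, so that $(\e^\eps-1)\eta\le\delta$.

\begin{definition}[Clock]\label{def:clock}
Let $w>0$ and $H,L\ge0$.
A \emph{$(w,H,L)$-clock} assigns a locally Lipschitz function $\Phi_v:\mathbb R\to\mathbb R$ to each score vector $v\in\mathbb R^\R$, so that
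\begin{align}
ws-H\le\Phi_v(s)&\le ws,\label{eq:C1}\\
|\Phi_v(s)-\Phi_{v'}(s)|&\le L\,\e^{-s}\|v-v'\|_\infty,\label{eq:C2}
\end{align}
and so that, for every event $\Ev$, the function $p(s)=P^v_{\e^s}(\Ev)$ satisfies
\begin{equation}\label{eq:C3}
|p'(s)|\le\Phi_v'(s)\,(p(s)+\eta)\qquad\text{for almost every }s.
\end{equation}
\end{definition}

\begin{theorem}[Clock calibration]\label{thm:clock}
Take a $(w,H,L)$-clock with $\beta w<\eps$, and put $A=(L+2)/(\eps-\beta w)$.
Let $T(x)=\e^{s}$, where $s$ solves
\begin{equation}\label{eq:rule}
\Phi_{q(x,\cdot)}(s)=w\log(AS(x)).
\end{equation}
This rule is private, and $AS(x)\le T(x)\le AS(x)\e^{H/w}$.
\end{theorem}

\begin{proof}
Continuity and~\eqref{eq:C1} give a solution and both bounds on $T(x)$.
Fix $x\sim x'$ with score vectors $v,v'$ and solutions $s,s'$.
By~\eqref{eq:smooth} and $T(x')\ge AS(x')$, we have $\e^{-s'}\|v-v'\|_\infty\le1/A$.
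Equations~\eqref{eq:rule}, \eqref{eq:smooth} and~\eqref{eq:C2} give
\[
|\Phi_v(s)-\Phi_v(s')|\le|\Phi_v(s)-\Phi_{v'}(s')|+|\Phi_{v'}(s')-\Phi_v(s')|\le\beta w+L/A .
\]
By~\eqref{eq:C3}, the derivative of $\log(p+\eta)$ is at most $\Phi_v'$ in absolute value.
Integrating between $s$ and $s'$, and then applying Lemma~\ref{lem:standard}(a), yields
\[
P^v_{\e^s}(\Ev)+\eta
\le\e^{\beta w+L/A}\bigl(P^v_{\e^{s'}}(\Ev)+\eta\bigr)
\le\e^{\beta w+(L+2)/A}\bigl(P^{v'}_{\e^{s'}}(\Ev)+\eta\bigr).
\]
The last exponent equals $\eps$, and $(\e^\eps-1)\eta\le\delta$.
\end{proof}

Both clocks below have $\Phi_v'\ge w$, so~\eqref{eq:rule} is a monotone scalar equation with a unique root.
To check~\eqref{eq:C3}, we use $\frac{d}{ds}\log P^v_{\e^s}(r)=u_r-\bar u$, which gives
\begin{equation}\label{eq:derivative}
p'(s)=\E[(u-\bar u)\ind_\Ev].
\end{equation}

\subsection{A clock from the partition function}
\label{sec:curvature}

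Fix $0<t<1$ and put
\[
h_+=\log\frac1{1-t},\qquad h_-=\log(1+t),\qquad c_t=h_+-h_-=\log\frac1{1-t^2}.
\]
For a score vector $v$, define
\[
F_v(s)=\log\sum_{r\in\R}\exp(v_r\e^{-s}),\qquad
G_v(s)=\int_s^{s+h_+}F_v(y)\,dy-\int_{s-h_-}^{s}F_v(y)\,dy .
\]
The derivative of $G_v$ controls both tails of $u-\bar u$.
Its integral over all temperatures is at most $c_t\log m$, which is quadratic in $t$ for small $t$.
This is where the square root comes from.

\begin{theorem}[Partition-function clock]\label{thm:curvature}
Let $2\le k\le\ell$ be real and $N=\e^{\ell-k}$. Then
\[
\Phi_v(s)=\frac{ks+N\,(G_v(s)-c_t\log m)}{t}
\]
is a clock with $w=k/t$, $H=Nc_t(\log m)/t$ and $L=2N$.
Consequently, if $\theta k<t\ell$, then
\begin{equation}\label{eq:curvature-bound}
K\le\frac{2(N+1)}{1-\theta k/(t\ell)}\;m^{Nc_t/k}.
\end{equation}
\end{theorem}

\begin{proof}
The function $\e^{-y}$ has integral $t\e^{-s}$ over each of the two intervals that define $G_v$.
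Adding a constant $c$ to all scores adds $c\e^{-y}$ to $F_v(y)$, and so leaves $G_v$ unchanged.
Likewise, $|F_v(y)-F_{v'}(y)|\le\e^{-y}\|v-v'\|_\infty$ gives $|G_v(s)-G_{v'}(s)|\le2t\e^{-s}\|v-v'\|_\infty$.
This proves~\eqref{eq:C2}.

For the other conditions, normalize $\max_rv_r=0$.
Then $F_v$ is nonnegative and nondecreasing, and it tends to $\log|\R|$ as $s\to\infty$.
Let $Y=u-\bar u$ at temperature $\e^s$.
Since $\log\E\e^{\pm tu}=F_v(s\pm h_\pm)-F_v(s)$,
\begin{equation}\label{eq:Lambda}
\Lambda:=G_v'(s)=F_v(s+h_+)+F_v(s-h_-)-2F_v(s)=\log\E\e^{tY}+\log\E\e^{-tY}.
\end{equation}
Both terms on the right are nonnegative by Jensen's inequality.
Hence $G_v$ is nondecreasing, with limit $c_t\log|\R|\le c_t\log m$.
Also $G_v(s)\ge c_tF_v(s)\ge0$.
This proves~\eqref{eq:C1}.

Put $a=\Phi_v'(s)=(k+N\Lambda)/t$.
The function $\e^z-1-z$ is nonnegative and convex, so its tangent at $ta$ gives
$\e^z-1-z\ge(\e^{ta}-1)(z-ta)_+$ for all real $z$.
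Substitute $z=\pm tY$ and take expectations.
By~\eqref{eq:Lambda} and $\E Y=0$,
\[
t\,(\e^{ta}-1)\,\E(\pm Y-a)_+\le\E\e^{\pm tY}-1\le\e^\Lambda-1 .
\]
As $N\ge1$, we have $\e^{ta}-1\ge\e^k(\e^{N\Lambda}-1)\ge N\e^k(\e^\Lambda-1)=\e^\ell(\e^\Lambda-1)$.
Therefore $\E(\pm Y-a)_+\le\e^{-\ell}/t\le a\eta$, where the last step uses $a\ge2/t$.
Now~\eqref{eq:derivative} gives
\[
\pm p'(s)\le a\,p(s)+\E(\pm Y-a)_+\le a\,(p(s)+\eta),
\]
which is~\eqref{eq:C3}.
Finally, $\beta w=\eps\theta k/(t\ell)$, so Theorem~\ref{thm:clock} and Observation~\ref{obs:K} give~\eqref{eq:curvature-bound}.
\end{proof}

\begin{corollary}[Overhead of the partition-function clock]\label{cor:upper}
Let $\eps\le1$ and $\ell\ge2$.
\begin{enumerate}
\item[(a)] If $\beta\le\eps/(2\sqrt{\ell(\ell+\log m)})$, every instance has a private rule with $T(x)\le8\e S(x)/\eps$. Hence $K\le8\e$.
\item[(b)] If $\theta<1$, then $K\le\frac{4\e(2+\mu)}{1-\theta}(1-\theta^2)^{-\mu}$. If $\theta\le1/4$, then also $K\le8\exp(8\theta^2\mu)$.
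\item[(c)] Fix $\theta>1$ and put $m_*=\e^{\ell(1-1/\theta)}$. If $\ell$ is large enough in terms of $\theta$, then $\log K\le m_*\log m$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) and (b), take $k=\ell$ and $N=1$.
For every $t\in(\theta,1)$, the rule then satisfies
\[
\frac{\eps T(x)}{S(x)}\le\frac{4t}{t-\theta}\,(1-t^2)^{-\mu}.
\]
In (a), choose $t=(1+\mu)^{-1/2}$.
The hypothesis says $\theta\le t/2$, and $(1-t^2)^{-\mu}=(1+1/\mu)^\mu\le\e$.
In (b), choose $t=\theta+(1-\theta)/(2+\mu)$.
Then $1-t^2\ge(1-\theta^2)\frac{1+\mu}{2+\mu}$, and $(\frac{2+\mu}{1+\mu})^\mu\le\e$.
For $\theta\le1/4$, choose $t=2\theta$ and use $-\log(1-4\theta^2)\le8\theta^2$.

In (c), choose $t=1-1/\ell$ and $k=t(\ell/\theta-1)$.
Then $\ell/\theta-2\le k\le\ell$, $N\le\e^2m_*$, $c_t\le\log\ell$ and $1-\theta k/(t\ell)=\theta/\ell$.
By~\eqref{eq:curvature-bound},
\[
\log K\le\log(4\e^2m_*\ell)+\frac{\e^2\log\ell}{\ell/\theta-2}\,m_*\log m ,
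\]
which is at most $m_*\log m$ for large $\ell$.
\end{proof}

\subsection{A clock from individual gaps}

When $\theta>1$ and there are few candidates, it is better to charge each candidate separately.
Candidate $r$ will slow the temperature only while $u_r$ lies in a window from about $\ell/\theta$ to about $\ell+\log m$.

\begin{theorem}[Window clock]\label{thm:window}
Let $\theta\ge1$ and $\ell\ge4\theta$.
Put $\lambda=\ell+\log m$, $W=\lambda+2\log\lambda$ and $w=(1-1/m)\ell/\theta$. Then
\[
K\le2m(m+1)\exp\bigl(m\,\psi(W/w)\bigr).
\]
\end{theorem}

\begin{proof}
We have $1\le w\le W\le2\lambda$ and $\lambda\ge4$. Define
\[
\Psi(z)=\int_0^z\Bigl(1-\frac wy\Bigr)\ind\{w<y\le W\}\,dy,\qquad
\Phi_v(s)=ws-\sum_{r\in\R}\Psi(g_r\e^{-s}).
\]
The function $\Psi$ is $1$-Lipschitz, with values in $[0,w\psi(W/w)]$.
When $v$ is replaced by $v'$, each gap changes by at most $2\|v-v'\|_\infty$.
So~\eqref{eq:C1} and~\eqref{eq:C2} hold with $H=mw\psi(W/w)$ and $L=2m$.

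For all but finitely many $s$,
\[
a:=\Phi_v'(s)=w+\sum_{r}(u_r-w)\ind\{w<u_r\le W\}.
\]
In particular $a\ge1$, and $a\ge u_r$ whenever $u_r\le W$.
Since $Z\ge1$ and $z\e^{-z}$ decreases for $z\ge1$,
\[
\E(u-a)_+\le\sum_{r:\,u_r>W}u_r\e^{-u_r}\le mW\e^{-W}=\frac{W\e^{-\ell}}{\lambda^2}\le\eta .
\]
By~\eqref{eq:derivative}, $p'\le\E[u\ind_\Ev]\le ap+\eta$ and $-p'\le\bar u\,p\le(a+\eta)p\le ap+\eta$.
This proves~\eqref{eq:C3}.
As $\eps-\beta w=\eps/m$, Theorem~\ref{thm:clock} applies with $A=2m(m+1)/\eps$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Both lower bounds force a high temperature at one end of a path.
They then let $S$ decay along the path while Lemma~\ref{lem:cooling} holds the temperature up.
The bounds remain valid if $S$ is replaced by the minimal smooth upper bound, because that bound is no larger.
They also hold when datasets are bit strings under Hamming adjacency.
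To see this, let $q$ and $S$ depend only on the number of ones, and restrict a private rule to a maximal chain of strings.

\subsection{Below the threshold}
\label{sec:below}

Fix $0<\theta_1<1$ and $0<\nu<1/2$. For $0<\theta\le\theta_1$, put
\[
b=\frac1{1-\theta},\qquad y=b-1=\theta b,\qquad \alpha=\frac{(1-\nu)\ell}{\psi(b)} .
\]
A direct calculation gives
\begin{equation}\label{eq:psi-identity}
\psi(b)+\psi(1-\theta)=\theta y=\frac{\theta^2}{1-\theta},
\qquad\text{and hence}\qquad
\alpha\theta^2\ge\frac{(1-\theta_1)\ell}{2}.
\end{equation}
We choose the gaps so that $u$ is close to a gamma variable of shape $\alpha$ over a wide range of temperatures.

\begin{lemma}[Power-law gaps]\label{lem:power}
Let $g_j=j^{1/\alpha}$ for $j=0,\dots,M-1$, and put
\[
\tau_-=\frac{\e^{1+\ell/\alpha}}{\alpha},\qquad\tau_+=\frac{M^{1/\alpha}}{\alpha b}.
\]
Suppose $\ell$ is large enough in terms of $\theta_1$ and $\nu$.
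Then at every $\tau\in[\tau_-,\tau_+]$ these gaps have reach $(1-\nu)\alpha y$, and $P_\tau[u\ge\alpha/2]>1/2$.
\end{lemma}

\begin{proof}
By~\eqref{eq:psi-identity}, we may assume that $\alpha$, $\alpha\theta^2$ and $\alpha y^2$ are all large.
Let $f(z)=\exp(-z^{1/\alpha}/\tau)$ and
\[
I=\int_0^\infty f(z)\,dz=\Gamma(\alpha+1)\tau^\alpha\ge(\alpha\tau/\e)^\alpha\ge\e^\ell .
\]
If $V$ has density $f/I$, then $U=V^{1/\alpha}/\tau$ has the gamma law of shape $\alpha$ and scale $1$.

We first bound the mean.
By concavity of $z^{1/\alpha}$, the ratio $\int_j^{j+1}f(z)\,dz/f(j)$ is nondecreasing in $j$.
The Gibbs index $R$ is therefore stochastically dominated by $\lfloor V\rfloor$ conditioned on $V<M$, and hence by $V$.
Thus $\bar u\le\E U=\alpha$.

Next let $0\le u_0\le\alpha b$, and put $z_0=(u_0\tau)^\alpha$.
Note that $z_0\le(\alpha b\tau)^\alpha\le M$.
Since $f$ decreases from $f(0)=1$, we have $Z\le I+1$ and $\sum_{z_0\le j<M}f(j)\ge\int_{z_0}^Mf(z)\,dz-1$.
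It follows that
\begin{equation}\label{eq:gamma-compare}
P_\tau[u\ge u_0]\ge\frac{I\Pr[u_0\le U\le\alpha b]-1}{I+1}\ge\Pr[u_0\le U\le\alpha b]-2\e^{-\ell}.
\end{equation}

The density of $U/\alpha$ at $z$ is $\frac{\alpha^\alpha\e^{-\alpha}}{\Gamma(\alpha)}\,z^{-1}\e^{-\alpha\psi(z)}$.
By Stirling's bound, the first factor is at least $\sqrt\alpha/3$ for $\alpha\ge1$.
So the density is at least $\sqrt\alpha\,\e^{-(1-\nu)\ell}/(3b)$ on $[1,b]$.
The interval $[1+(1-\nu)y,\,b]$ has length $\nu\theta b$, and~\eqref{eq:gamma-compare} gives
\[
P_\tau[u\ge\alpha+(1-\nu)\alpha y]\ge\frac{\nu\theta\sqrt\alpha}{3}\,\e^{-(1-\nu)\ell}-2\e^{-\ell}\ge2\ell\e^{-\ell}
\]
for large $\ell$.
With $\bar u\le\alpha$, this proves the claim on the reach.
Finally, \eqref{eq:gamma-compare} and Chebyshev's inequality give
$P_\tau[u\ge\alpha/2]\ge1-4/\alpha-1/(\alpha y^2)-2\e^{-\ell}>1/2$.
\end{proof}

\begin{theorem}[Lower bound below the threshold]\label{thm:below}
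For all $\theta_1,\xi\in(0,1)$ there is a constant $C$ with the following property.
If $\eps\le1$, $\theta\le\theta_1$, $\ell\ge C$ and $\theta^2\mu\ge C$, then
\[
\log K\ge(1-\xi)\,\mu\,\psi(1-\theta)\ge(1-\xi)\,\frac{\theta^2\mu}{2}.
\]
\end{theorem}

\begin{proof}
Take $\nu=\xi(1-\theta_1)/14$ and $M=\lfloor m/2\rfloor$ in Lemma~\ref{lem:power}. Put
\[
\kappa=\frac{\psi(1-\theta)}{\psi(b)},\qquad X=\frac{\log m}{\alpha},\qquad D=\log\frac{\tau_+}{\tau_-}.
\]
We have $\theta^2/2\le\psi(1-\theta)\le\psi(b)$, where the second inequality is $2\log b\le b-1/b$.
With~\eqref{eq:psi-identity}, this gives $(1-\theta_1)/2\le\kappa\le1$, so $7\nu\le\xi\kappa$.
Moreover,
\begin{equation}\label{eq:X}
X\ge\kappa X\ge\mu\psi(1-\theta)\ge C/2 .
\end{equation}
Since $M\ge m/3$ and $\ell/\alpha\le2/(1-\theta_1)$, we have $D\ge X-C_1$ for a constant $C_1$ that depends only on $\theta_1$.
In particular $D>0$ when $C$ is large.

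\emph{The instance.}
Put $\gamma=\eps'/((1-\nu)\alpha y)$, $n=\lfloor D/\gamma\rfloor$ and $\Delta=3\eps\tau_+$.
The candidates are the pairs $(j,\sigma)$ with $0\le j<M$ and $\sigma\in\{0,1\}$.
On the path $x_{-1}\sim x_0\sim\dots\sim x_n$, set
\begin{align*}
q(x_{-1},(j,\sigma))&=-g_j,& S(x_{-1})&=\Delta,\\
q(x_i,(j,\sigma))&=-g_j-\sigma\Delta,& S(x_i)&=\Delta\e^{-\beta i}\qquad(i\ge0).
\end{align*}
Condition~\eqref{eq:smooth} holds.
At every dataset and temperature, the coordinates $j$ and $\sigma$ of the output are independent, and $j$ follows the Gibbs law of the gaps $g_j$.

\emph{Cooling.}
Fix a private rule.
The event $\sigma=1$ has probability $1/2$ at $x_{-1}$, so
\[
\frac12\le\frac{\e^\eps}{1+\e^{\Delta/T(x_0)}}+\delta\le\frac12\,\e^{\eps-\Delta/(2T(x_0))}+\delta .
\]
For $\ell\ge3$ we have $\delta\le\eps/8$, and so $\Delta/T(x_0)\le2\eps-2\log(1-2\delta)\le3\eps$.
That is, $T(x_0)\ge\tau_+$.

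Privacy of the coordinate $j$ gives $T(x_i)\rightsquigarrow T(x_{i+1})$ for the gaps $g_j$.
The temperatures $\tau_+\e^{-\gamma i}$ with $0\le i\le n$ lie in $[\tau_-,\tau_+]$.
By Lemmas~\ref{lem:cooling} and~\ref{lem:power} and induction, $T(x_i)\ge\tau_+\e^{-\gamma i}$ for these $i$.
Hence $T(x_n)\ge\tau_-$.

\emph{Regret.}
By Lemmas~\ref{lem:power} and~\ref{lem:standard}(c), the regret at $x_n$ is at least $\alpha\tau_-/2$ with probability greater than $1/2$.
Using~\eqref{eq:lower-template} and $\beta\le1$,
\[
K\ge\frac{\alpha}{6\log(2m)}\,\e^{\beta n-D}\ge\frac1{12X}\exp\bigl((\beta/\gamma-1)D-1\bigr).
\]
For $\ell\ge1/\nu$, identity~\eqref{eq:psi-identity} gives
\[
\frac\beta\gamma=\frac{(1-\nu)^2\ell}{\ell+1}\cdot\frac{\theta y}{\psi(b)}\ge(1-3\nu)(1+\kappa)\ge1+\kappa-6\nu .
\]
Therefore, when $C$ is large,
\[
\log K\ge(\kappa-6\nu)(X-C_1)-1-\log(12X)\ge(\kappa-7\nu)X\ge(1-\xi)\kappa X .
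\]
The theorem follows from~\eqref{eq:X}.
\end{proof}

The exponent in Corollary~\ref{cor:upper}(b) is $\log\frac1{1-\theta^2}=\psi(1-\theta)+\psi(1+\theta)$.
It is at most twice the exponent $\psi(1-\theta)$ of Theorem~\ref{thm:below}, and their ratio tends to $1$ as $\theta\to1$.

\begin{corollary}[Optimal smoothness at fixed privacy]\label{cor:sqrt}
There is an absolute constant $\ell_0$ such that the following holds for all fixed $\eps\le1$ and $\delta>0$ with $\ell\ge\ell_0$.
For a positive sequence $(\beta_m)$,
\[
\limsup_{m\to\infty}K(m,\beta_m,\eps,\delta)<\infty
\quad\Longleftrightarrow\quad
\beta_m=O\bigl(1/\sqrt{\log m}\bigr).
\]
\end{corollary}

\begin{proof}
We have $\theta^2\mu=\beta_m^2\ell(\log m)/\eps^2$.
If this is bounded, then $\theta\to0$, and the second bound of Corollary~\ref{cor:upper}(b) applies.
Otherwise $\min\{\theta,1/4\}^2\mu\to\infty$ along a subsequence.
As $K$ is nondecreasing in $\beta$, Theorem~\ref{thm:below} with $\theta_1=1/4$ and $\xi=1/2$ shows that $K\to\infty$ along it.
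\end{proof}

\subsection{Above the threshold}

For $\theta>1$, a single candidate can delay the temperature by a constant factor.
We space the gaps geometrically so that these delays multiply.

\begin{theorem}[Overhead above the threshold]\label{thm:above}
Fix $\theta>1$, let $\eps\le1$, and put $m_*=\e^{\ell(1-1/\theta)}$.
\begin{enumerate}
\item[(a)] For every $\xi\in(0,1)$ there is $C=C(\theta,\xi)$ such that, if $m\ge C$ and $\ell\ge C$, then
\[
C^{-1}\min\{m,\;m_*^{1-\xi}\log m\}\le\log K\le C\min\{m,\;m_*\log m\}.
\]
\item[(b)] If $m\to\infty$ and $\mu\to0$, then $\log K=(\theta-1-\log\theta+o(1))\,m$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.}
Corollary~\ref{cor:upper}(c) gives $\log K\le m_*\log m$.
If $\mu>1$, this is at most $m^{1-1/\theta}\log m=O_\theta(m)$.
If $\mu\le1$, then $W/w\le8\theta$ in Theorem~\ref{thm:window}, and again $\log K=O_\theta(m)$.
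In (b) we have $\ell\to\infty$ and $W/w\to\theta$, so Theorem~\ref{thm:window} gives the stated rate as an upper bound.

\emph{The gaps.}
Fix $b\in(1,\theta)$.
Let $m\ge6$, and let $\ell$ be large in terms of $b$ and $\theta$.
For the rest of the proof, put
\[
w=\frac\ell\theta=\frac\eps\beta,\qquad
k=\left\lfloor\frac{\e^{\ell-bw}}{\ell^2}\right\rfloor\ge1,\qquad
N_0=3,\qquad N_j=N_{j-1}+\left\lceil\frac{N_{j-1}}k\right\rceil .
\]
Then $N_j\le2N_{j-1}$.
Let $J\ge1$ be the largest index with $N_J\le m$.
Level $0$ has three candidates, with gaps $0$, $1/(2w)$ and $1/(2w)$.
For $1\le j\le J$, level $j$ has $N_j-N_{j-1}$ candidates, each with gap $b^j$.
The sequence $N_j$ grows by one as long as it is at most $k$, and $N_j+k\le(1+1/k)(N_{j-1}+k)$ always holds.
Hence
\begin{equation}\label{eq:levels}
J\ge\min\{m,k\}-3\qquad\text{and}\qquad J\ge k\log\frac m{k+3}-1 .
\end{equation}

\emph{The reach.}
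Consider a finite temperature $\tau\ge1/w$.
Let $i\ge0$ be the last level whose gaps are at most $\tau$.
The first $N_i$ candidates have $u_r\le1$, so $Z\ge N_i/\e$.
For $h\ge0$, level $i+1+h$ has at most $2^hN_i$ candidates, each with $u_r>b^h$.
As $(1+z)\e^{-z}$ decreases for $z\ge0$,
\[
\sum_r(1+u_r)\e^{-u_r}\le N_i\Bigl(1+\sum_{h\ge0}2^h(1+b^h)\e^{-b^h}\Bigr)=:\frac{BN_i}{\e},
\]
where $B<\infty$ depends only on $b$.
Thus $Z\le BN_i$ and $\bar u\le B$.

Now let $\tau=b^j/z$ with $1\le j\le J$ and $w\le z\le bw$, so that $\tau\ge1/w$.
The candidates of level $j$ have $u_r=z>1$.
Hence $j>i$, and there are at least $N_i/k$ of them.
Their total probability is at least
\[
\frac{\e^{-bw}}{Bk}\ge\frac{\ell^2\e^{-\ell}}{B}\ge2\ell\e^{-\ell}.
\]
The gaps therefore have reach $z-B>0$ at $\tau$.

\emph{Cooling.}
Put $\eps''=\eps'w/(w-B)$.
For $j$ and $z$ as above, Lemma~\ref{lem:cooling} and $z/(z-B)\le w/(w-B)$ show that
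\[
T\ge\frac{b^j}{z}\ \text{ and }\ T\rightsquigarrow T'
\qquad\Longrightarrow\qquad T'\ge\frac{b^j}{z+\eps''}.
\]
Let $d=\lfloor(b-1)w/\eps''\rfloor$.
A temperature that starts at or above $b^j/w$ is thus at least $b^{j-1}/w$ after $d$ steps.
As $\ell\to\infty$, we have $\eps''/\eps\to1$ and $\beta\le\theta/\ell\to0$.
Since $\beta w=\eps$, it follows that $\beta d\to b-1$, uniformly in $\eps$ and $m$.

\emph{The instance.}
Let $n=Jd$. On the path $x_0\sim\dots\sim x_n$, set
\[
c_i=1-\e^{-\beta i},\qquad q(x_i,r)=-c_ig_r,\qquad S(x_i)=b^J(\e^\beta-1)\e^{-\beta i}.
\]
Across $x_{i-1}\sim x_i$ the scores change by at most $b^J(c_i-c_{i-1})=S(x_i)$, so~\eqref{eq:smooth} holds.
For any private rule, the output at $x_i$ follows the Gibbs law of the gaps $g_r$ at temperature $T_i=T(x_i)/c_i$, where $T_0=\infty$.
Privacy gives $T_i\rightsquigarrow T_{i+1}$.
Applying the cooling bound for $j=J,J-1,\dots,1$ yields $T_n\ge1/w$.

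At such a temperature, the best candidate has probability at most $1/(1+2\e^{-1/2})<1/2$.
So the regret at $x_n$ is at least $c_n/(2w)$ with probability greater than $1/2$.
By~\eqref{eq:lower-template},
\[
K\ge\frac{\beta c_n}{2(\e^\beta-1)\log(2m)}\left(\frac{\e^{\beta d}}{b}\right)^{J}.
\]
For large $\ell$, we have $\beta/(\e^\beta-1)\ge1/2$ and $c_n\ge1-\e^{-(b-1)/2}$. Therefore
\begin{equation}\label{eq:ladder}
\log K\ge(\psi(b)-o(1))\,J-\log\log(2m)-O_b(1),
\end{equation}
where $o(1)\to0$ as $\ell\to\infty$, uniformly in $\eps$ and $m$.

\emph{Choice of $b$.}
In (b), every fixed $b<\theta$ eventually has $k\ge m$, and then $J\ge m-3$.
So~\eqref{eq:ladder} gives $\liminf(\log K)/m\ge\psi(b)$.
Letting $b\uparrow\theta$ proves (b).

In (a), take $b=1+\xi(\theta-1)/2$, so that $\e^{\ell-bw}=m_*^{1-\xi/2}$.
For large $\ell$,
\[
\ell\,m_*^{1-\xi}\le k\le m_*^{1-\xi/2}-3 .
\]
Let $Q=\min\{m,m_*^{1-\xi}\log m\}$.
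If $m\le m_*$, then $\log m\le\ell$, and the first bound in~\eqref{eq:levels} gives $J\ge Q-3$.
If $m>m_*$, the second gives $J\ge(\xi/2)k\log m-1\ge Q-1$ once $\ell\ge2/\xi$.
Since $Q\ge\log m$, inequality~\eqref{eq:ladder} yields $\log K\ge\psi(b)Q/4$ for large $m$ and $\ell$.
\end{proof}

\textbf{The threshold.}
Fix $\mu_0>0$, let $m=\lceil(\eps/\delta)^{\mu_0}\rceil$, and let $\ell\to\infty$.
For each fixed $\theta<1$, Corollary~\ref{cor:upper}(b) gives $K=O(1)$.
For each fixed $\theta>1$, we have $m_*=m^{\Omega(1)}$, so Theorem~\ref{thm:above}(a) gives $K\ge\exp(m^{\Omega(1)})$.

\medskip
\textbf{Separation from randomized temperatures.}
Theorem~7.7 of~\cite{NV26} adds shifted Laplace noise to $\log S(x)$ before setting the temperature.
Use it with an even budget split, both utility failure probabilities equal to $1/4$, and a public floor below $\min_xS(x)$, which is positive on our finite instances.
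It then gives $(\eps,\delta)$-DP with median regret at most $4\delta^{-2\beta/\eps}S(x)\log(4m)/\eps$.
At $\eps=1$, this is $4\e^{2\theta}S(x)\log(4m)$.
On the instances of Theorem~\ref{thm:above}(b), every private deterministic temperature has median regret at least $\e^{(\psi(\theta)-o(1))m}S(x)$ at some dataset.
One noise draw in the temperature therefore saves a factor exponential in $m$.

\section{Applications}
\label{sec:apps}

The gain in smoothness matters when $\log m$ is much larger than $\ell$, as happens when the candidates are subsets.
We illustrate this with triangle-densest $k$-set selection under edge-DP~\cite[Section~9]{NV26}.

\textbf{Problem.}
The dataset is a graph $G$ on $n$ vertices, and $3\le k\le n/2$.
The $m=\binom nk$ candidates are the vertex sets of size $k$, each scored by the number of triangles it contains.
Let $\operatorname{cod}(G)$ be the largest number of common neighbors of two vertices.
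As shown in~\cite[Appendix~D]{NV26}, the local sensitivity is $\min\{\operatorname{cod}(G),k-2\}$, and it changes by at most one when an edge is toggled.
The global sensitivity is $k-2$.

\textbf{Regret bound.}
The function $S(G)=\min\{\operatorname{cod}(G),k-2\}+1/\beta$ satisfies~\eqref{eq:smooth}, because $S+1\le(1+\beta)S$.
With the largest $\beta$ allowed by Corollary~\ref{cor:upper}(a), we obtain an $(\eps,\delta)$-DP rule whose regret is at most
\[
\frac{8\e}{\eps}\left(\operatorname{cod}(G)+\frac2\eps\sqrt{\ell(\ell+k\log n)}\right)\log\frac m\rho
\]
with probability at least $1-\rho$.
For constant $\eps$ and $\ell=O(\log n)$, this replaces the global sensitivity $k-2$ by $O(\operatorname{cod}(G)+\sqrt k\log n)$.

The smoothness required by the direct rule permits no such gain.
It is $\beta=O(1/\log m)=O(1/k)$, and every graph is within $2(k-2)$ edge additions of a graph with local sensitivity $k-2$.
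Hence every $S$ that satisfies~\eqref{eq:smooth} with this $\beta$ is $\Omega(k)$ on all graphs.
The comparison is between deterministic temperatures.
The randomized scale of~\cite[Corollary~5.3]{NV26} gives a still smaller bound for this problem, and we make no claim about running time.

\section{Conclusions}

We studied EM with unchanged scores and an arbitrary deterministic temperature, for $\eps\le1$ and small $\delta/\eps$.
At fixed privacy parameters, adapting the temperature to the partition function raises the usable smoothness from order $1/\log m$ to order $1/\sqrt{\log m}$, and no rule in this class goes further with bounded overhead.
When $m$ is a fixed power of $\eps/\delta$, the overhead jumps from a constant to $\exp(m^{\Omega(1)})$ at $\beta=\eps/\log(\eps/\delta)$.

Three gaps remain.
Below the threshold, our upper and lower exponents differ by a factor of up to two.
Above it, the bounds on $\log K$ for large ranges differ by a factor of order $m_*^{\xi}$, with $\xi>0$ arbitrarily small.
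We also do not determine the overhead at $\theta=1$.

\appendix

\section{Proof for Section~\ref{sec:prelims}}
\label{app:standard}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
For (a), write the Gibbs law with weights $\e^{v_r/T}$.
Replacing $v$ by $v'$ changes each weight, and hence their sum, by a factor of at most $\exp(\|v-v'\|_\infty/T)$.
For (b), a candidate with gap above $T\log(m/\rho)$ has probability below $\rho/m$, since $Z\ge1$.
For (c), let $T<T'$.
The ratio $P^v_{T'}(r)/P^v_T(r)$ is proportional to $\exp(g_r(1/T-1/T'))$, which increases with $g_r$.
The gap under $P^v_{T'}$ therefore stochastically dominates the gap under $P^v_T$.
\end{proof}

\end{document}
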